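# The Performance of Neighbor-Joining on Trees with Short Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the distances between the $n$ leaves of a weighted binary tree are known up to an additive error $\varepsilon$. Atteson proved that neighbor-joining (NJ) finds the tree if all edges are longer than $2\varepsilon$. When short edges are present, the threshold for an individual edge is known to rise to $4\varepsilon$. We strengthen both results. First, if contracting the internal edges of length at most $4\varepsilon(\Delta-2)/(\Delta-1)$ leaves a tree of maximum degree at most $\Delta$, then NJ finds every remaining edge. The constant is best possible for each $\Delta\ge3$, and the case $\Delta=3$ is Atteson's theorem. Second, for fixed $0<\eta<2$ and on every tree, NJ misses only $O(\sqrt n)$ of the edges longer than $(2+\eta)\varepsilon$. The bound improves to $O(\sqrt\Delta)$ if contracting the other internal edges leaves maximum degree $\Delta$. Uniformly for $0<\eta\le1$ and large $n$, the worst-case number of such edges missed is $\Theta(\sqrt n+\eta^{-1}\ln(1+\eta n))$.

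**Key Words.** Phylogenetic reconstruction, Neighbor-joining, Safety radius, Edge radius.

## 1. Introduction

A distance-based method of phylogenetic reconstruction receives estimates of the evolutionary distances between species and returns a tree. The estimates contain errors, so one wants to know which edges of the true tree will appear in the output. We study this question for the widely used neighbor-joining method (NJ) of Saitou and Nei [SN].

The basic guarantee is due to Atteson [A]: if the errors are at most $\varepsilon$ and every edge is longer than $2\varepsilon$, then NJ returns the true tree. One says that NJ has $l_\infty$ radius $\frac12$, and no method has a larger radius. The weakness of this theorem is that a single short internal edge makes it inapplicable to the whole tree. Atteson also showed that, in the presence of short edges, NJ can miss an edge of length almost $4\varepsilon$. After a partial result in [XDZ], Dai, Xu, and Zhu [DXZ] and Mihaescu, Levy, and Pachter [MLP] proved his conjecture that edges longer than $4\varepsilon$ are always found. That is, NJ has edge $l_\infty$ radius $\frac14$.

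These results do not say what happens to the edges of length between $2\varepsilon$ and $4\varepsilon$ once the tree has a short edge, beyond the fact that such an edge can be lost. We show that most of Atteson's guarantee survives. We find the exact threshold above which all edges are found, as a function of the size of the largest connected group of edges below the threshold. We also show that, with no assumption on the tree, NJ finds all but $O(\sqrt n)$ of the edges whose length exceeds $2\varepsilon$ by any fixed factor greater than one. Examples show that this bound has the right order.

Section 2 fixes notation. Section 3 states the results and compares them with earlier work. Section 4 analyzes one iteration of the method, Section 5 proves the guarantees, and Section 6 gives the examples.

## 2. Some Notation

**DEFINITION 1.** Throughout, $T$ is a binary tree with leaf set $L$, where $|L|=n\ge4$, and with edge lengths $w(e)\ge0$. We write $D_{xy}$ for the length of the path between leaves $x$ and $y$. An edge is *internal* if it is not incident with a leaf. Deleting an edge divides $L$ into two sets, its *sides*, which together form its *split*. A method *finds* an edge if its split is a split of the output tree, and otherwise *misses* it.

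We use two standard facts [Bu]. First, the splits of a tree are *compatible*: of the four intersections of a side of one edge with a side of another, at least one is empty. Second, the *four point condition* holds: if $e$ separates leaves $x,x'$ from leaves $y,y'$, then

$$D_{xy}+D_{x'y'}=D_{xy'}+D_{x'y}\ \ge\ D_{xx'}+D_{yy'}+2w(e). \tag{1}$$

**DEFINITION 2.** The input $\hat D$ is a symmetric nonnegative matrix indexed by $L$, with zero diagonal. We always assume that $\varepsilon>0$ and

$$|\hat D_{xy}-D_{xy}|\le\varepsilon\qquad\text{for all }x,y\in L. \tag{2}$$

For $\eta\ge0$, an internal edge is *$\eta$-long* if $w(e)>(2+\eta)\varepsilon$. We write $\Delta_\eta$ for the maximum degree of the tree obtained by contracting all internal edges that are not $\eta$-long.

Thus $\Delta_\eta-3$ is the largest number of edges in a connected set of contracted edges, and $3\le\Delta_\eta\le n$. Under the hypothesis of Atteson's theorem, $\Delta_0=3$.

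By NJ we mean the method of Section 4.1, with any rule for ties and any averaging weights in $[0,1]$. This includes the original method and its variants BIONJ [G1] and UNJ [G2].

## 3. Discussion

### 3.1. Finding All Long Edges

Our first result contains both the $l_\infty$ radius and the edge $l_\infty$ radius of NJ.

**THEOREM 1.** *Assume (2), and let $\Delta\ge3$ be an integer. Suppose that contracting the internal edges of length at most*

$$\frac{4(\Delta-2)}{\Delta-1}\,\varepsilon$$

*leaves a tree of maximum degree at most $\Delta$. Then NJ finds every edge that was not contracted. For each $\Delta$, the statement becomes false if the factor $4(\Delta-2)/(\Delta-1)$ is decreased.*

PROOF. See Sections 5.1 and 6.1. □

For $\Delta=3,4,5,\dots$ the thresholds are $2\varepsilon,\frac83\varepsilon,3\varepsilon,\dots$. The first case is Theorem 4 of [A]. The hypothesis always holds with $\Delta=n$, which implies the edge radius theorem of [DXZ] and [MLP].

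Atteson's theorem has been extended in other directions. Mihaescu, Levy, and Pachter [MLP, Theorem 16] replace its hypothesis by inequalities on quartets. These require every quartet to be resolved correctly, so they do not cover a tree whose short edges are hidden by the errors. Their result on individual edges [MLP, Theorem 25] requires errors smaller than $w(e)/4$ across the edge. Elias and Lagergren [EL] obtain radius $\frac12$ with a faster variant of NJ, and Gascuel and Steel [GS] study independent random errors. Our errors are arbitrary subject to (2).

### 3.2. Finding Almost All Long Edges

The main result has no hypothesis on the short edges.

**THEOREM 2.** *There is an absolute constant $c_0$ with the following property. Assume (2), let $\eta>0$, and put*

$$N=\min\{n,\ 4(\Delta_\eta-3)/\eta\}.$$

*Then the number of $\eta$-long edges missed by NJ is at most*

$$c_0\left(\sqrt N+\frac{\ln(1+\eta N)}{\eta}\right).$$

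PROOF. See Section 5.2. □

If all internal edges are longer than $2\varepsilon$, then $N=0$ for small $\eta$, and we again obtain Atteson's theorem. For fixed $\eta$ the bound is $O(\sqrt{\Delta_\eta})$, however many leaves the tree has. Taking $\eta=(\ln n)/\sqrt n$ shows that, on every tree, NJ finds all but $O(\sqrt n)$ of the edges longer than $(2+(\ln n)/\sqrt n)\varepsilon$.

Some methods have a better edge radius than NJ. It is $\frac13$ for two methods based on balanced minimum evolution [BM], and $\frac12$ for a modification of ADDTREE [A] and for the methods of [GM]. Theorem 2 shows that the deficit of NJ concerns only a vanishing fraction of the edges, apart from edges of length very close to $2\varepsilon$.

Let $\Phi(n,\eta)$ be the largest number of $\eta$-long edges missed by NJ, over all trees with $n$ leaves and all inputs satisfying (2). The edge radius theorem says that $\Phi(n,\eta)=0$ for $\eta\ge2$. We determine its order below that value.

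**THEOREM 3.** *As $n\to\infty$:*

(a) *$\Phi(n,\eta)=\Theta\big(\sqrt n+\eta^{-1}\ln(1+\eta n)\big)$, uniformly for $0<\eta\le1$;*

(b) *$\Phi(n,\eta)=\Theta(\sqrt n)$ for each fixed $\eta$ with $0<\eta<2$;*

(c) *$\Phi(n,0)=\Theta(n)$.*

PROOF. See Section 6.2. □

By (c), a margin above $2\varepsilon$ is necessary in Theorem 2. The constant $c_0$ produced by our proof is large, and we have not tried to optimize it. We do not claim that Theorem 2 is tight as a joint function of $\Delta_\eta$ and $\eta$.

### 3.3. A Probabilistic Interpretation

If short edges occur at random, Atteson's hypothesis fails on almost all large trees, but $\Delta_\eta$ can remain small.

**COROLLARY 1.** *Fix $\varepsilon,\eta>0$ and $p<\frac12$. Give any binary tree with $n$ leaves independent random edge lengths, such that each internal edge has length at most $(2+\eta)\varepsilon$ with probability at most $p$. With probability at least $1-1/n$, NJ misses $O(\sqrt{\ln n})$ of the $\eta$-long edges, simultaneously for all inputs satisfying (2). The implied constant depends only on $p$ and $\eta$.*

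PROOF. Explore the connected set of contracted edges at a given internal vertex, one edge at a time. Initially there are at most three edges to examine, and each contracted edge adds at most two. If the set has at least $s$ edges, then $s$ contracted edges are found within $2s+1$ examinations. By Hoeffding's inequality, this has probability at most $n^{-2}$ for some $s=O(\ln n)$. A union bound gives $\Delta_\eta=O(\ln n)$ with probability at least $1-1/n$. Now apply Theorem 2. □

## 4. The Neighbor-Joining Method

From now on we scale all lengths so that $\varepsilon=1$.

### 4.1. The Method

NJ maintains a partition $X$ of $L$, whose parts we call *taxa*, and a symmetric matrix $\hat d$ on $X$ with zero diagonal. We write $r=|X|$. For a matrix $d$ on $X$, the *score* [SK] of a pair of distinct taxa is

$$Q_{ij}(d)=(r-2)d_{ij}-\sum_{x\in X}d_{ix}-\sum_{x\in X}d_{jx}.$$

Initially the taxa are the single leaves and $\hat d=\hat D$. While $r\ge4$:

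1. Choose a pair $k,l$ that minimizes $Q_{kl}(\hat d)$.
2. *Join* this pair: replace $k$ and $l$ by $u=k\cup l$, and set $\hat d_{ux}=\lambda_u\hat d_{kx}+(1-\lambda_u)\hat d_{lx}$ for all other taxa $x$, where $0\le\lambda_u\le1$.

The output is the tree whose splits are $\{u,L-u\}$, for all taxa $u$ that occur.

Adding a constant to the off-diagonal entries of one row and the corresponding column changes all scores by the same amount. Hence the versions of step 2 that subtract a constant from the new row make the same joins (see [MLP, Section 2]).

Fix a run of the method. The next lemma lets us work with the original tree even after incorrect joins. It iterates the observation, used in [MLP, Lemma 17], that a reduced matrix is a convex combination of two submatrices.

**LEMMA 1.** *At each iteration there are independent random leaves $x_u\in u$, for $u\in X$, such that*

$$\hat d_{uv}=\mathbb E\,D_{x_ux_v}+z_{uv},\qquad |z_{uv}|\le1,$$

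*where $z_{uv}=\mathbb E(\hat D_{x_ux_v}-D_{x_ux_v})$.*

PROOF. When $k$ and $l$ are joined, toss an independent coin and let $x_u=x_k$ with probability $\lambda_u$, and $x_u=x_l$ otherwise. By induction, $\hat d_{uv}=\mathbb E\,\hat D_{x_ux_v}$. The bound on $z$ follows from (2). □

We call $x_u$ the *representative* of $u$. For $Y\subseteq X$, let $\delta_Y$ be the matrix with entry $1$ for pairs having exactly one member in $Y$, and $0$ otherwise. If $Y_f$ is the set of taxa whose representatives lie on a given side of an edge $f$, then

$$Q_{ij}(\hat d)=\sum_f w(f)\,\mathbb E\,Q_{ij}(\delta_{Y_f})+Q_{ij}(z). \tag{3}$$

Substitution in the definition of the score gives the following form of [A, Lemma 10]. If $|Y|=y$, then

$$Q_{ij}(\delta_Y)=\begin{cases}-2(r-y)&\text{if } i,j\in Y,\\ -2y&\text{if } i,j\notin Y,\\ -2&\text{otherwise.}\end{cases} \tag{4}$$

In particular, when $y\le1$ all pairs receive the same value.

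**DEFINITION 3.** An edge is *active* at an iteration if every taxon is contained in one of its sides and each side contains at least two taxa. An active edge is *broken* if the two taxa joined at that iteration lie on opposite sides.

The notion of a broken edge, and the substance of the next lemma, come from the proof of [A, Theorem 3].

**LEMMA 2.** *An internal edge is active from the first iteration until either it is broken or one of its sides becomes a taxon, and it is never active again. It is missed if and only if it is broken.*

PROOF. A join within one side leaves the edge active unless that side becomes a single taxon, in which case the edge is found. If the edge is broken, then the new taxon and its complement both meet both sides. The output therefore has an incompatible split, and the edge is missed. Since taxa only grow, the edge stays inactive in either case. No edge is active when $r=3$, so one of the two events occurs. □

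### 4.2. Breaking an Edge

The joined pair has a score no larger than any average of scores. Averages over the pairs on the smaller side of an edge were used for ADDTREE in [A, Theorem 3] and for NJ in [MLP, Proposition 27]. We use two other averages. The first is weighted so that the lengths within that side cancel. It shows that an edge noticeably longer than $2$ can be broken only if both sides contain a noticeable fraction of the current taxa.

**LEMMA 3.** *If $e$ is broken when its sides contain $a$ and $b$ taxa, with $a\le b$, then*

$$w(e)\le2+\frac{2(a-2)}{b}.$$

PROOF. Let $k$ be a taxon on the side with $a$ taxa and $l$ a taxon on the other side. Let $A$ and $B$ be the sets of remaining taxa on these respective sides. A set used as a subscript denotes an average over pairs of distinct taxa. For instance, $\hat d_{kA}$ is the average of $\hat d_{kj}$ over $j\in A$. Put

$$\begin{aligned}
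U&=\hat d_{kl}+\hat d_{AA}-\hat d_{kA}-\hat d_{lA},\\
V&=\hat d_{kl}+\hat d_{AB}-\hat d_{kA}-\hat d_{lB},\\
W&=\hat d_{kA}+\hat d_{AB}-\hat d_{AA}-\hat d_{kB},
\end{aligned}$$

where $U$ and $W$ are used only if $a\ge3$. Writing $Q$ for $Q(\hat d)$, we have for distinct $h,i,j$

$$Q_{ih}-Q_{ij}=\sum_{x\notin\{h,i,j\}}(\hat d_{ih}+\hat d_{jx}-\hat d_{ij}-\hat d_{hx}).$$

Averaging this identity gives

$$Q_{kl}-Q_{kA}=(a-2)U+(b-1)V, \tag{5}$$

$$Q_{kA}-Q_{AA}=-U+(b-1)W\qquad(a\ge3). \tag{6}$$

In (6), the terms with $x\in A$ average to zero and the term $x=l$ gives $-U$.

Now let $k,l$ be the joined pair. Apply (1) to the representatives and use Lemma 1. This gives $V\ge2w(e)-4$. If $a=2$, then (5) gives $V\le0$, as required. If $a\ge3$, the equality in (1) gives

$$U+W=\hat d_{kl}+\hat d_{AB}-\hat d_{lA}-\hat d_{kB}\ge-4.$$

Let $\theta=(a-2)/b$. Then $0<\theta<1$ and $a-2-\theta=\theta(b-1)$, so

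$$0\ge Q_{kl}-(1-\theta)Q_{kA}-\theta Q_{AA}=(b-1)\big(V+\theta(U+W)\big).$$

Hence $2w(e)-4-4\theta\le0$. □

The second average is over the pairs in a subtree, and it limits the total length of the edges in that subtree. The estimate of the errors extends the cancellation in [A, Lemma 12].

**LEMMA 4.** *Suppose that joining $k$ and $l$ breaks $e$. Let $S_e$ be either side of $e$, containing $a$ taxa. For an edge $f\ne e$ that has a side contained in $S_e$, denote that side by $S_f$.*

*Let $S\subseteq S_e$ be a side of an active edge, possibly $e$ itself. Let $C$ be the set of taxa other than $k,l$ contained in $S$, and suppose that $c=|C|$ satisfies $2\le c\le r/2$. Let $\pi_f$ be the fraction of pairs from $C$ with both members contained in $S_f$. Let $\Lambda$ be the total length of the edges with $S\subsetneq S_f\subsetneq S_e$. Then*

$$(r-a-1)w(e)+(r-2c)\sum_{f\ne e:\ S_f\subseteq S}\pi_fw(f)\ \le\ 3r-2c-8+\max\{0,2a-r\}\Lambda. \tag{7}$$

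PROOF. Name the joined taxa so that $k\subseteq S_e$. Let $\{i,j\}$ be a uniformly random pair from $C$. We have

$$Q_{kl}(z)-Q_{ij}(z)=(r-4)(z_{kl}-z_{ij})+\sum_{x\notin\{i,j,k,l\}}(z_{ix}+z_{jx}-z_{kx}-z_{lx}).$$

On averaging over $\{i,j\}$, the terms with both indices in $C$ combine to $-(r-2c)z_{CC}$. The absolute value of the average is therefore at most

$$(r-2c)+2(r-c-2)+3(r-4)=2(3r-2c-8).$$

Fix the representatives, and put $\gamma_f=\frac12\big(Q_{kl}(\delta_{Y_f})-Q_{CC}(\delta_{Y_f})\big)$ for every edge $f$. Since $k,l$ has the minimum score, (3) gives

$$\sum_f w(f)\,\mathbb E\gamma_f\le3r-2c-8. \tag{8}$$

We bound $\gamma_f$ using (4). Write $Y=Y_f$ and $y=|Y|$, and let $p_t$ be the probability that exactly $t$ of $i,j$ belong to $Y$.

1. *Suppose that $f$ separates $x_k$ from $x_l$.* Whichever side is used to define $Y$,
$$\gamma_f=p_2(r-y-1)+p_0(y-1)\ge0.$$
In particular, $\gamma_e=r-a-1$. If $S_f\subseteq S$, use this side to define $Y$. Then $y\le c+1$ and $p_2\ge\pi_f$, so $\gamma_f\ge\pi_f(r-c-2)\ge\pi_f(r-2c)$.

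2. *Suppose that $f$ does not separate $x_k$ from $x_l$.* Define $Y$ by the side $S'$ that contains neither of them. By compatibility with $e$, this side is contained in $S_e$ or disjoint from it. Since $x_l\notin S\cup S'$, one of the following holds.

   - $S'\cap S=\varnothing$. Then $\gamma_f=0$.
   - $S'\subseteq S$. Then $Y\subseteq C$, so $p_2=y(y-1)/(c(c-1))$ and $p_1=2y(c-y)/(c(c-1))$. Hence
   $$\gamma_f=p_2(r-2y)-p_1(y-1)=p_2(r-2c)\ge\pi_f(r-2c).$$
   - $S\subsetneq S'\subsetneq S_e$. Then $C\subseteq Y$ and $\gamma_f=r-2y\ge r-2a$.

In case 2, an edge with $S_f\subseteq S$ has $S'=S_f$, because $x_l\notin S_f$. Thus every edge in the sum in (7) has $\gamma_f\ge\pi_f(r-2c)$ for all choices of representatives. Only the edges counted in $\Lambda$ can have negative $\gamma_f$, and they have $\gamma_f\ge-\max\{0,2a-r\}$. Substituting in (8) proves (7). □

## 5. Finding Long Edges

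In this section "long" means $\eta$-long.

### 5.1. Finding All Long Edges

We first show that a long edge can be broken only when few taxa remain.

**LEMMA 5.** *Let $\eta\ge0$ and $\Delta\ge\Delta_\eta$. If a long edge is broken at an iteration with $r$ taxa, then $\eta r<4(\Delta-3)$.*

PROOF. Since $r$ decreases, it suffices to consider the first iteration at which a long edge is broken. Call a side of an active long edge *minimal* if it strictly contains no side of an active long edge.

We claim that a minimal side $S$ contains at most $\Delta-1$ taxa. In the contracted tree, consider the endpoint of its edge that lies toward $S$. The other edges at this vertex divide $S$ into at most $\Delta-1$ sets. Each set is a single leaf, or a side of a long edge that is inactive and has not been broken. By Lemma 2, one side of such an edge is contained in a single taxon. This cannot be the side containing $L-S$, which contains at least two taxa. So each of the sets is contained in a single taxon, and the claim follows.

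Among all sides of long edges broken at this iteration, choose a side $S_e$ with the fewest taxa, say $a$. The other side of $e$ has $b\ge r/2$ taxa.

1. *Suppose that $S_e$ is minimal.* Lemma 3 gives $\eta b<2(a-2)$. Hence $\eta r<4(a-2)\le4(\Delta-3)$.

2. *Otherwise, $S_e$ strictly contains a minimal side $S$ of an active long edge $f$.* Let $S$ contain $c$ taxa. Then $2\le c\le a-1\le r/2-1$ and $c\le\Delta-1$. Neither joined taxon lies in $S$, since otherwise $f$ would be broken, contrary to the choice of $S_e$. Lemma 4, with $\pi_f=1$, gives
$$(2+\eta)\left(\tfrac32r-2c-1\right)<(b-1)w(e)+(r-2c)w(f)\le3r-2c-8.$$
Thus $\eta(\frac32r-2c-1)<2c-6$. Since $\frac32r-2c-1\ge r/2$, we get $\eta r<4(c-3)<4(\Delta-3)$. □

PROOF OF THE GUARANTEE IN THEOREM 1. Put $\eta=2(\Delta-3)/(\Delta-1)$. The threshold in the theorem is $2+\eta$, and the hypothesis is $\Delta_\eta\le\Delta$. By Lemma 2, we must show that no long edge is broken.

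Suppose that one is broken, with $a\le b$ taxa on its sides. If $\Delta=3$, then Lemma 5 gives $0<0$. If $\Delta>3$, it gives $r<2(\Delta-1)$, so $a<\Delta-1$. Lemma 3 then yields

$$\eta<\frac{2(a-2)}b\le\frac{2(a-2)}a<\frac{2(\Delta-3)}{\Delta-1}=\eta.$$

Both cases are contradictions. □

### 5.2. Finding Almost All Long Edges

A *phase of size $R$* consists of the iterations with $19R/20<r\le R$, where $R\le n$ is an integer. The $R$ taxa at its beginning are its *initial taxa*. By Lemma 2, every edge broken in the phase is active at its beginning.

A long edge broken in the phase is *peripheral* if, when it is broken, its smaller side contains at most $r/8$ taxa. Otherwise it is *central*. We count the two kinds separately.

**LEMMA 6.** *A phase of size $R$ has at most $11R/q$ peripheral edges, where $q=2+\eta R/4$.*

PROOF. For a peripheral edge $e$, let $S_e$ be its smaller side at the time it is broken, and let $a_e$ be the number of taxa it then contains. The other side has at least $7r/8>R/2$ taxa. Lemma 3 therefore gives $a_e>q$, and in particular $a_e\ge3$.

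The sets $S_e$ are pairwise nested or disjoint. Otherwise compatibility would give $S_e\cup S_f=L$ for two of them. The number of taxa meeting a fixed set never increases. At the later of the two breaks we would thus have $r\le a_e+a_f\le R/4$, which is impossible within the phase.

Suppose that $S_f\subsetneq S_e$ for peripheral edges $e,f$. We claim that $S_e-S_f$ contains more than $q/9$ initial taxa. Apply Lemma 4 when $e$ is broken, with $S=S_e$ and $c=a_e-1$. Since both edges are longer than $2$,

$$2(r-c-2)+2(r-2c)\pi_f\le3r-2c-8.$$

This says $2(r-2c)\pi_f\le r-4$. As $r-2c\ge3r/4$, it follows that $\pi_f<\frac23$. If $t$ members of $C$ are not contained in $S_f$, then $1-\pi_f\le2t/c$. Hence $t>c/6\ge a_e/9>q/9$. Each of these $t$ taxa contains an initial taxon lying in $S_e-S_f$, because $f$ was active at the beginning of the phase. This proves the claim.

Order the sets $S_e$ by inclusion to form a forest. The minimal sets are disjoint and each contains more than $q$ initial taxa, so there are at most $R/q$ of them. There are at most as many sets with two or more children. For the sets $S_e$ with exactly one child $S_f$, the differences $S_e-S_f$ are disjoint, so there are at most $9R/q$ such sets. □

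Central edges lie on a bounded number of paths. If one path carried too many, a pair near one of its ends would have a lower score than the pair that first breaks an edge in its middle. The proof must allow for very long edges interspersed along the path.

**LEMMA 7.** *A phase of size $R$ has $O(\sqrt R)$ central edges, with an absolute implied constant.*

PROOF. Each side of a central edge contains more than $r/8>R/9$ taxa when the edge is broken, and so contains more than $R/9$ initial taxa. A join lowers the number of taxa contained in a fixed set by at most one. Consequently, at every iteration of the phase,

$$\text{each side of each central edge contains more than }R/20\text{ taxa}. \tag{9}$$

This remains true after the edge has been broken.

Root $T$ at a leaf, and consider the sides of central edges that do not contain the root. Those that are minimal under inclusion are disjoint, so there are at most eight. Hence at most eight paths from the root cover all central edges.

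Let $e_1,\dots,e_K$ be the central edges on one such path, listed from left to right. Their left sides are distinct nested unions of initial taxa, so $K\le R$. Put $h=\lfloor K/4\rfloor$ and $\kappa=1/1000$. It suffices to derive a contradiction from

$$\kappa^2h^2>6R. \tag{10}$$

Note that (10) and $h\le R$ imply $R\ge h\ge100$.

*Choice of a block.* Consider the blocks $\{e_{h+1},\dots,e_{2h}\}$ and $\{e_{2h+1},\dots,e_{3h}\}$. The *span* of a block is the subpath of $T$ from its first edge to its last, inclusive. Let $I$ be a block whose span has the smaller length, say $\Lambda_I$. Removing this span from the subpath from $e_1$ to $e_K$ leaves a left part and a right part, of lengths $\Lambda_-$ and $\Lambda_+$. Each part contains at least $h$ long edges, and one contains the span of the other block. Thus

$$\Lambda_-\ge2h,\qquad\Lambda_+\ge2h,\qquad\Lambda_I\le\Lambda_-+\Lambda_+. \tag{11}$$

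Consider the first iteration at which an edge $e\in I$ is broken, and let $k,l$ be the joined pair. All edges of $I$ are active at this iteration. Since (11) is symmetric, we may assume that the left side of $e$ contains $a\le r/2$ taxa.

Let $S_-$ be the left side of the first edge of $I$, and $S_+$ the right side of its last edge. Let $c_\pm$ be the number of taxa other than $k,l$ contained in $S_\pm$, and put $\sigma_\pm=r-2c_\pm$. At least one taxon lies between any two consecutive edges of $I$, so $c_-+c_+\le r-(h-1)$. Also $c_-\le a$. Therefore

$$\sigma_-+\sigma_+\ge2(h-1),\qquad\sigma_-\ge r-2a\ge0. \tag{12}$$

*Comparison with the left end.* Let $f$ be any edge of the left part. Its left side is contained in $S_-$ and contains the left side of $e_1$. By (9), it contains at least $R/20-1\ge R/25$ taxa other than $k,l$. In particular $2\le c_-\le r/2$, so Lemma 4 applies to the left side of $e$ with $S=S_-$, and

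$$\pi_f\ge\frac{(R/25)(R/25-1)}{R^2}>\kappa.$$

The last term of (7) vanishes, and we obtain

$$\kappa\sigma_-\Lambda_-\le3R. \tag{13}$$

By (10) and (11), $\sigma_-\le3R/(2\kappa h)<\kappa h/4$. It follows from (12) that $\sigma_+\ge h$, and in particular $c_+\le r/2$.

*Comparison with the right end.* As above, (9) gives $c_+\ge2$. Apply Lemma 4 to the right side of $e$, with $S=S_+$. Every edge of the right part has $\pi_f>\kappa$. The right side of $e$ has $r-a$ taxa, so the last term of (7) is at most $(r-2a)\Lambda_I\le\sigma_-\Lambda_I$. Using (11) and (13),

$$\kappa h\Lambda_+\le3R+\sigma_-(\Lambda_-+\Lambda_+)\le3R+\frac{3R}\kappa+\frac{\kappa h}4\Lambda_+.$$

Since $\Lambda_+\ge2h$, this gives $\frac32\kappa^2h^2\le6R$, contradicting (10). □

PROOF OF THEOREM 2. By Lemma 2, we must count the long edges that are broken. By Lemma 5, each is broken at an iteration with $r\le N$. Cover these iterations by phases of sizes $R_0=\lfloor N\rfloor$ and $R_{s+1}=\lfloor19R_s/20\rfloor$, continuing while $R_s\ge4$.

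By Lemmas 6 and 7, the number of long edges broken in a phase of size $R$ is at most an absolute constant times

$$\sqrt R+\frac R{2+\eta R/4}\ \le\ 20\int_{19R/20}^R\left(\frac1{\sqrt x}+\frac1{2+\eta x/4}\right)dx.$$

The intervals of integration lie in $[0,N]$ and have disjoint interiors. The right-hand sides therefore sum to at most

$$40\sqrt N+\frac{80}\eta\ln\left(1+\frac{\eta N}8\right).\qquad\square$$

## 6. Missing Long Edges

In the examples we attach several leaves at one vertex. To obtain a binary tree, resolve each such vertex arbitrarily with internal edges of length zero. All leaf edges have length $1$, which makes $\hat D$ nonnegative. By (3) and (4), neither kind of edge affects comparisons between scores. The arguments hold for every choice of the weights $\lambda_u$ and every rule for ties.

In each example we specify a graph $\Gamma$ on the leaves. The error $\hat D_{xy}-D_{xy}$ is $-1$ if $xy\in\Gamma$, and $+1$ for all other distinct $x,y$. Whenever the current error matrix $z$ has this form for a graph $\Gamma$ on the taxa,

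$$Q_{ij}(z)=\text{constant}-2(r-2)\mathbf 1_{ij\in\Gamma}+2\deg_\Gamma i+2\deg_\Gamma j. \tag{14}$$

### 6.1. Missing One Edge

The example that completes Theorem 1 is Atteson's [A, Lemma 13], evaluated exactly at each size.

PROOF OF SHARPNESS IN THEOREM 1. Let $m=\Delta-2$, and consider a threshold $t$ with $0\le t<4m/(m+1)$. Take an edge $e$ of length $M$, where $t<M<4m/(m+1)$. At one endpoint attach a leaf $k$, and an edge of length $x=(m-1)/(m+1)$ leading to a vertex that carries a set $A$ of $m$ leaves. If $m=1$, attach the single leaf of $A$ directly. Do the same at the other endpoint with a leaf $l$ and a set $B$. Each side of $e$ has $m+1$ leaves, so any contraction that retains $e$ has maximum degree at most $\Delta$.

Let $\Gamma$ consist of $kl$ and all pairs between $A$ and $B$. In the notation of the proof of Lemma 3, $V=2M-4$. If $m\ge2$, also $U=-2x-2$ and $W=2x-2$. Identities (5) and (6) give

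$$Q_{kl}-Q_{kA}=2m\left(M-\frac{4m}{m+1}\right)<0,\qquad Q_{kA}=Q_{AA}\quad(m\ge2).$$

By symmetry, $k,l$ has a lower score than every pair within a side of $e$. The first iteration therefore breaks $e$. □

### 6.2. Missing Many Edges

We first repeat Atteson's pattern of errors along a path on which all splits are nearly balanced.

**LEMMA 8.** *Let $2\le M<4$, and let $K\ge1$ be an integer with $(2K+1)^2<(4-M)n/20$. There is a tree with $n$ leaves, and an input satisfying (2), on which NJ misses $K$ edges of length $M$.*

PROOF. Take a path $v_0,\dots,v_{2K+1}$ with all edges of length $M$. Attach one leaf $y_s$ at $v_s$ for $1\le s\le2K$. Divide the other leaves into sets $P$ and $P'$ whose sizes differ by at most one, and attach them at $v_0$ and $v_{2K+1}$, respectively. Call the pairs $\{y_{2t-1},y_{2t}\}$ *marked*. Let $\Gamma$ consist of the marked pairs and all pairs between $P$ and $P'$.

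We show by induction that the first $K$ iterations join the marked pairs. Suppose that only marked pairs have been joined and that one remains. Then $r-2\ge n/2$. The current errors have the form required for (14), with the joined pairs as isolated vertices of $\Gamma$.

For each edge $f$ of the path and all choices of representatives, $\big|2|Y_f|-r\big|\le2K+1$. By (4), $Q_{ij}(\delta_{Y_f})$ equals $-r+(r-2)$ if $f$ separates $x_i$ from $x_j$, and is within $2K+1$ of $-r$ otherwise. Also, $2\deg_\Gamma i$ is within $2K+1$ of $r-2$ for $i\in P\cup P'$, and is at most $2$ for the other taxa.

Let $s_{ij}$ be the expected number of path edges separating $x_i$ from $x_j$, and put

$$F_{ij}=Ms_{ij}-2\cdot\mathbf 1_{ij\in\Gamma}+|\{i,j\}\cap(P\cup P')|.$$

By (3) and (14), apart from a common constant, $Q_{ij}(\hat d)$ differs from $(r-2)F_{ij}$ by at most

$$M(2K+1)^2+2(2K+1)\le5(2K+1)^2.$$

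A remaining marked pair has $F_{ij}=M-2$. Every other pair has $F_{ij}\ge2$: the value is $2$ within $P$ or $P'$, it is $(2K+1)M$ between them, and it is at least $M$ in all other cases. Since $(4-M)(r-2)>10(2K+1)^2$, a marked pair is chosen. Each of these $K$ joins breaks a different edge $v_{2t-1}v_{2t}$. □

Since $\Delta_\eta\le n$, this also shows that the order $\sqrt{\Delta_\eta}$ in Theorem 2 cannot be improved for fixed $0<\eta<2$. The second construction makes NJ work through a sequence of small subtrees and lose one edge in each.

**LEMMA 9.** *If $0<\eta\le\frac1{20}$ and $n\ge42$, then $\Phi(n,\eta)\ge\ln(1+\eta n)/(24\eta)$.*

PROOF. Put $M=2+2\eta$ and $n_1=n-1$. As long as $n_t\ge20$, define

$$\alpha_t=\lceil2\eta n_t\rceil+3,\qquad n_{t+1}=n_t-\alpha_t-2.$$

Let $K$ be the number of steps. Since $4\le\alpha_t\le n_t/10+4$, we have

$$n_{t+1}\ge2\alpha_t\ge\alpha_t+4. \tag{15}$$

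Also $n_{t+1}+3/\eta\ge(1-2\eta)(n_t+3/\eta)$ and $n_{K+1}<20$. Using $-\ln(1-2\eta)\le3\eta$, we get

$$K\ge\frac1{3\eta}\ln\frac{3+\eta(n-1)}{3+20\eta}\ge\frac{\ln(1+\eta n/8)}{3\eta}\ge\frac{\ln(1+\eta n)}{24\eta}.$$

It suffices to make NJ miss $K$ edges of length $M$.

*The tree.* Take a path $v_1,\dots,v_{K+1}$, and divide the leaves into blocks $B_0,\dots,B_{K+1}$ as follows.

- $B_0$ is a single leaf attached at $v_1$.
- For $1\le t\le K$, $B_t=J_t\cup\{k_t,l_t\}$, where $|J_t|=\alpha_t$. The leaf $l_t$ is attached at $v_t$. An edge $e_t$ of length $M$ leads from $v_t$ to a vertex carrying the leaves of $J_t\cup\{k_t\}$.
- $B_{K+1}$ consists of the remaining $n_{K+1}$ leaves, attached at $v_{K+1}$.

The edge $v_tv_{t+1}$ has length $H_t$, defined in decreasing order of $t$ by

$$H_t=n\Big(KM+4+\sum_{s>t}H_s\Big).$$

The graph $\Gamma$ consists of the pairs $k_tl_t$ and all pairs between $J_t$ and a later block, for $1\le t\le K$.

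*The order of the joins.* Suppose that $B_0\cup\dots\cup B_{t-1}$ is a single taxon $g$ and that no other leaf has been joined. This holds initially, with $t=1$. We claim that NJ now joins only taxa in $Z=g\cup B_t$, until $Z$ is a single taxon.

While this process lasts, $Z$ contains at most $\alpha_t+3$ taxa and its complement contains $n_{t+1}$. By (4) and (15), the edge $v_tv_{t+1}$ favors each pair inside $Z$ over each other pair by at least $2H_t$. Edges with a side contained in $g$ contribute equally to all scores. The other edges and the errors change a difference of scores by at most

$$2n\Big(KM+\sum_{s>t}H_s\Big)+6n<2H_t.$$

This proves the claim. By induction, the supposed state is reached for every $t\le K$.

*The first join in $Z$.* In this state $e_t$ is active. Write $\alpha=\alpha_t$ and $y=n_{t+1}$, so that $r=\alpha+y+3$. Each leaf of $g$ has the same error to all leaves outside $g$. The row of $g$ in $z$ is therefore constant, and we may take it to be $+1$ without changing comparisons between scores. Then (14) applies. The degrees are $0$ for $g$, $1$ for $k_t$ and $l_t$, and $y$ for the members of $J_t$.

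Every edge other than $e_t$ contributes equally to all pairs in $Z$. Apart from a common constant, half the score is as follows.

| Pair in $Z$ | Half the score |
|---|---|
| $k_t,l_t$ | $-M-\alpha-y+1$ |
| within $J_t\cup\{k_t\}$ | at least $-(y+2)M+y+1$ |
| $g,l_t$ | $-(\alpha+1)M+1$ |
| any other | at least $-M$ |

The first entry is less than the second because $\alpha>2+2\eta(y+1)$. It is less than the third because $\alpha(M-1)<y$, by (15). It is clearly less than the fourth. Hence NJ joins $k_t$ and $l_t$, which breaks $e_t$. □

PROOF OF THEOREM 3. The upper bounds in (a) and (b) follow from Theorem 2, since $N\le n$. The upper bound in (c) is trivial.

For the lower bound in (b), apply Lemma 8 with a fixed $M$ such that $2+\eta<M<4$. For (a), Lemma 8 with $M=\frac72$ gives $\Phi(n,\eta)=\Omega(\sqrt n)$ uniformly for $\eta\le1$. Lemma 9 supplies the second term when $\eta\le\frac1{20}$, and for larger $\eta$ that term is $O(\sqrt n)$. Finally, $\Phi(n,0)\ge\Phi(n,1/n)=\Omega(n)$ by Lemma 9. □
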